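\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ex}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\normal}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Down}{Down}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\title{Stochastic Fast Rates in Online Learning Need\\ Quadratic Memory but Only Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the memory and time that online convex optimization needs in order to exploit the Bernstein condition. Koolen, Gr\"unwald and van Erven showed that MetaGrad attains fast rates under this condition, also when the data are not i.i.d. In dimension $d$ it uses order $d^2$ memory and order $d^2$ time per round. We prove that the memory is necessary. For any fixed $\alpha>0$, every randomized learner with $d^{2-\alpha}$ bits has regret $\Omega(\sqrt T)$ at all polynomial horizons $T\ge d^2$. This holds even for well-specified least squares with a fixed design, where regret $O(d\ln T)$ is possible. So below quadratic memory gradient descent is optimal. We also prove that the time is not necessary. An algorithm with $O(d)$ operations in every round guarantees regret $3\sqrt T$ in the worst case, and adapts to all Bernstein environments, i.i.d.\ or not, within a logarithmic factor of MetaGrad's rates.
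\end{abstract}

\section{Introduction}

We study online convex optimization with $T$ rounds in dimension $d$. Against an adversary this problem is settled both statistically and computationally. Online gradient descent has regret of the optimal order $\sqrt T$, stores one vector, and updates it in linear time \cite{zinkevich}.

Adaptive algorithms do much better on easy data. Online Newton Step has regret $O(d\ln T)$ on exp-concave losses \cite{ons}. Koolen, Gr\"unwald and van Erven \cite{kge} showed that MetaGrad \cite{metagrad} has regret of order $(d\ln T)^{\frac1{2-\kappa}}T^{\frac{1-\kappa}{2-\kappa}}$ whenever the losses satisfy a Bernstein condition with exponent $\kappa$. Their condition allows the distribution to change in every round, as long as the best action stays the same. Both algorithms pay for these rates by storing a $d\times d$ matrix and updating it in every round. Cheaper versions replace the matrix by a sketch or by its diagonal, but their fast rates need further assumptions \cite{luo,metagradj}.

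In this paper we ask which of these costs belong to the problem and which only to the algorithms. Memory belongs to the problem. With subquadratic memory no learner can improve on $\sqrt T$, even for the most favorable exponent $\kappa=1$ (Theorem~\ref{thm:memory}). Time does not. The fast rates are available at the cost per round of gradient descent, together with its worst-case guarantee (Theorem~\ref{thm:time}). In both results the difficulty lies in the changing distribution. For i.i.d.\ least squares, averaged stochastic gradient descent already has a fast rate with linear time and memory \cite{bach}.

Section~\ref{sec:setup} describes the setting, states the results and compares them to earlier work. Section~\ref{sec:examples} gives examples. Sections~\ref{sec:memory} and~\ref{sec:time} contain the two proofs and can be read independently. Final calculations are in the appendix.

\section{Setup}\label{sec:setup}

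\subsection{Online Convex Optimization}

Let $\U\subset\reals^d$ be compact and convex, with diameter at most $1$ in the Euclidean norm $|\cdot|$. In round $t$ the learner plays $w_t\in\U$. It then receives a convex loss $\ell_t:\U\to\reals$ with subgradients $|\nabla\ell_t(w)|\le1$ for all $w\in\U$. The environment may react to the learner's actions, but does not see its random coins. The horizon $T\ge2$ is known, and the regret to $u\in\U$ is
\[
R_T^u=\sum_{t=1}^T\bigl(\ell_t(w_t)-\ell_t(u)\bigr).
\]
We use two standard facts about projected online gradient descent (OGD) \cite{zinkevich}. With step size $1/\sqrt T$, its regret on every interval of rounds is at most $\sqrt T$. With step size $1/\sqrt t$ in round $t$, its regret after any number $t$ of rounds is at most $\frac32\sqrt t$. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

\subsection{The Stochastic Assumption}

Let $\G_{t-1}$ be generated by everything that happens before $\ell_t$ is drawn. The following is the assumption of \cite{kge}.

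\begin{condition}\label{cond:bern}
Let $B\ge0$ and $\kappa\in[0,1]$. The environment is \emph{$(B,\kappa)$-Bernstein} if one point $u^*\in\U$ minimizes $\ex[\ell_t(\cdot)\mid\G_{t-1}]$ in all rounds, and the linearized excess losses $x_t^w=\ip{w-u^*}{\nabla\ell_t(w)}$ almost surely satisfy
\[
\ex\bigl[(x_t^w)^2\mid\G_{t-1}\bigr]\le B\,\ex\bigl[x_t^w\mid\G_{t-1}\bigr]^\kappa
\qquad\text{for all $w\in\U$ and all $t$.}
\]
\end{condition}

Note that $|x_t^w|\le1$, and that $\ex[x_t^w\mid\G_{t-1}]\ge0$ by convexity. Under this condition MetaGrad has expected regret $O(r(d\ln T))$ \cite{kge,metagradj}, where
\[
r(K)=(BK)^{\frac1{2-\kappa}}\,T^{\frac{1-\kappa}{2-\kappa}}+K .
\]

Our lower bound needs only one kind of environment. In a \emph{least squares instance}, $\U$ is the ball of radius $\frac12$ around the origin. A point $u^*\in\U$ and features $\phi_1,\dots,\phi_T$ of norm at most $1$ are fixed in advance and are unknown to the learner. The labels $y_t\in\{-1,1\}$ are independent with means $\ip{u^*}{\phi_t}$, and $\ell_t(w)=\frac13(\ip w{\phi_t}-y_t)^2$. Every such instance is $(2,1)$-Bernstein (Section~\ref{sec:ls}).

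\subsection{Memory and Time}

An \emph{$M$-bit learner} carries a state in $\{0,1\}^M$ from one round to the next. Within a round it may use unlimited time and space. It has free access to the round number and to an unlimited random seed. On least squares instances we also let it see $\phi_t$ first and then predict any number $\hat y_t$ in place of $\ip{w_t}{\phi_t}$. All these allowances make the lower bound stronger.

For the upper bound we count operations on real numbers, where drawing a standard Gaussian is one operation. Evaluations of the loss and Euclidean projections onto $\U$ are counted separately, as they are for OGD.

\subsection{Main Results}

\begin{theorem}[Quadratic memory is necessary]\label{thm:memory}
There is an absolute constant $c_0$ such that the following holds. Let $P\ge1$, $d\ge2$ and $T\ge d^2$ be integers, and let
\[
d\le M\le\frac{d^2}{64\ln d}\Bigl(\frac{d^2}{T}\Bigr)^{1/P}.
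\]
Then for every $M$-bit learner there is a least squares instance on which
\[
\ex[R_T^{u^*}]\ge(c_0P)^{-4P}\sqrt T .
\]
\end{theorem}

Two choices of $P$ show what this means. Fix $\alpha\in(0,1]$ and $A\ge2$.
\begin{itemize}
\item Let $T\le d^A$ and $M\le d^{2-\alpha}$, with $d$ large. Taking $P=\lceil2A/\alpha\rceil$ gives regret $\Omega(\sqrt T)$. OGD is therefore optimal up to a constant factor.
\item Let $d\le M\le d^2/(\ln T)^{2+5/\alpha}$, with $T$ large. Taking $P=\lceil\alpha\ln T/(5\ln\ln T)\rceil$ gives regret at least $T^{1/2-\alpha}$.
\end{itemize}
On the other side, the Vovk--Azoury--Warmuth forecaster \cite{vovk,azoury}, run on features rounded to $O(\ln T)$ bits per coordinate, has regret $O(d\ln T)$ with $O(d^2\ln T)$ bits. So the regret falls from nearly $\sqrt T$ to logarithmic while the memory grows by a polylogarithmic factor.

\begin{theorem}[Linear time is sufficient]\label{thm:time}
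There is a randomized learner that stores $O(d^2\ln T)$ numbers and, in every round, uses $O(d)$ operations, at most two evaluations of the loss and its gradient, and at most two projections. It always guarantees $R_T^u\le3\sqrt T$ for all $u\in\U$. In every $(B,\kappa)$-Bernstein environment, without knowing $B$ or $\kappa$, it satisfies
\[
\ex[R_T^{u^*}]=O\bigl(r(d\ln^2T)\bigr),
\]
and, for any $\delta\in(0,1)$, with probability at least $1-\delta-1/T$,
\[
R_T^{u^*}=O\Bigl(r\bigl((d+\ln\tfrac1\delta)\ln^2T\bigr)\Bigr).
\]
\end{theorem}

The regret is within a factor $O(\ln T)$ of MetaGrad's bound, and the time is of the order needed to read one gradient.

Several quadratic memory bounds are known for neighboring problems. Dagan, Kur and Shamir \cite{dks} prove them for fitting a linear predictor to a stream. Sharan, Sidford and Valiant \cite{ssv} show that nearly noiseless Gaussian regression to accuracy $\epsilon$ with subquadratic memory needs a factor $\ln\ln(1/\epsilon)$ more samples. Marsden et al.\ \cite{marsden} and Chen and Peng \cite{chenpeng} prove trade-offs between memory and queries in nonsmooth optimization. Closest to Theorem~\ref{thm:memory} is the work of Blanchard \cite{blanchard} on feasibility problems with a separation oracle, from which we take the idea of nesting hard problems at many scales. His bounds approach the complexity of gradient descent as the memory approaches linear, and for randomized algorithms they extend to $d^{5/4}$ bits. Theorem~\ref{thm:memory} matches gradient descent for every memory exponent below $2$. It allows randomized and improper learners, and its losses are quadratics that do not react to the learner. We know of no earlier result that excludes logarithmic regret for online least squares with subquadratic memory.

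As for time, recent versions of Online Newton Step remove its expensive projections, but still take order $d^2$ per round \cite{lightons,normons}. Theorem~\ref{thm:time} builds on a device from the noiseless problem of online inverse optimization. Gupta et al.\ \cite{gupta} revoke an update of the metric once the iterate has moved far from where it was made, and \cite{quadratic} bounds the number of surviving updates by reinserting them in order. Dropping distant constraints is older \cite{atkinson}, and Cai et al.\ \cite{cai} bound the positive part of the regret by its negative part. We show how to apply these ideas to long batches of noisy gradients, so that only $O(d\ln^2T)$ matrix updates are ever made, and how to hide the cost of those updates.

\section{Examples}\label{sec:examples}

\subsection{Least Squares}\label{sec:ls}

In a least squares instance put $e=\ip{w-u^*}{\phi_t}$. Then $x_t^w=\frac23e\,(\ip w{\phi_t}-y_t)$. Its mean is $\frac23e^2$, and its square is at most $e^2$ because the residual is at most $\frac32$ in size. So Condition~\ref{cond:bern} holds with $B=2$ and $\kappa=1$, and hence with every smaller $\kappa$. The expected regret is
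\begin{equation}\label{eq:lsregret}
\ex[R_T^{u^*}]=\frac13\sum_{t=1}^T\ex\bigl(\hat y_t-\ip{u^*}{\phi_t}\bigr)^2 .
\end{equation}

\subsection{Sketched and Diagonal Methods}

Theorem~\ref{thm:memory} covers diagonal methods, sketches of rank $d^{1-\alpha}$ and quasi-Newton methods with $d^{1-\alpha}$ stored vectors, when run with polylogarithmic precision. No choice of sketch can therefore remove the need for extra assumptions in \cite{luo,metagradj}. The losses above are also $\frac23$-exp-concave. So the memory of Online Newton Step is necessary for its guarantee, up to logarithmic factors.

\subsection{Absolute Loss with Dependent Features}

Let $\ell_t(w)=|\ip w{\phi_t}-y_t|$. The feature $\phi_t$ has norm at most $1$ and may depend on the past in any way, as in autoregression. Suppose that, given the past and $\phi_t$, the noise $y_t-\ip{u^*}{\phi_t}$ has median $0$ and a density that is at least $m>0$ on $[-1,1]$. With $e$ as above, $(x_t^w)^2\le e^2$, and the conditional mean of $x_t^w$ is at least $2me^2$. So Condition~\ref{cond:bern} holds with $B=\frac1{2m}$ and $\kappa=1$. Theorem~\ref{thm:time} gives expected regret $O(m^{-1}d\ln^2T)$ in linear time per round, however badly the features are conditioned.

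\section{Proof of the Memory Bound}\label{sec:memory}

We first define what it means for a vector to be hidden from the learner. We then describe a recursive stream of examples, show that one step of the stream reveals little, and conclude by induction.

\subsection{Notation: Hidden Vectors}

For a random vector or matrix $X$ and a random variable $W$, let
\[
\D(X\mid W)=\ex\,\KL\bigl(\mathrm{law}(X\mid W)\,\|\,\normal(0,I)\bigr).
\]

\begin{definition}
A random vector $\theta$ is \emph{$(K,\Lambda)$-hidden from $W$} if there are a vector $\mu$ and a number $\sigma>0$, both functions of $W$, with $\D\bigl((\theta-\mu)/\sigma\mid W\bigr)\le K$ and $\ex|\ln\sigma|\le\Lambda$.
\end{definition}

\begin{lemma}\label{lem:D}
The quantity $\D$ has the following properties.
\begin{enumerate}
\item (Chain rules). $\D(X,X'\mid W)=\D(X\mid W)+\D(X'\mid W,X)$, and $\D(X\mid W,W')=\D(X\mid W)+I(X;W'\mid W)$.
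\item (Processing). If $W'$ is computed from $W$ and independent randomness, then $\D(X\mid W')\le\D(X\mid W)$.
\item (Length). Let $v\in\reals^n$ have $\D(v\mid W)\le J\le n/100$. Then $\ex|v|^2\le2n$. Let moreover $p\ge1$ with $J+p\le n/100$, and let $\Pi$ be an orthogonal projection of rank less than $p$ determined by $W$. Then $\tau=|v-\Pi v|/\sqrt n$ satisfies $\ex|\ln\tau|\le2\sqrt{(J+p)/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two parts are standard properties of relative entropy. For the third we use the inequality $\ex_Qf\le\KL(Q\|Q_0)+\ln\ex_{Q_0}e^f$, conditionally on $W$. Taking $f=|v|^2/4$ gives $\ex|v|^2\le4J+2n\ln2\le2n$.

Next let $k=n-\operatorname{rank}\Pi\ge0.99n$, $\chi=|v-\Pi v|^2/k$ and $g=\chi-1-\ln\chi$. For standard Gaussian $v$, the Chernoff bounds for the $\chi^2$ distribution give $\Pr(kg/2\ge t)\le2e^{-t}$, and hence $\ex e^{kg/4}\le3$. For our $v$, with $s=(J+p)/n$, it follows that $\ex g\le4(J+\ln3)/(0.99n)\le4.5s$. Now $g\ge\frac12\ln^2\chi$ for $\chi\ge1$ and $g\ge\frac12(1-\chi)^2$ for $\chi\le1$. In both cases $|\ln\chi|\le g+\sqrt{2g}$. Since $\tau^2=\chi k/n$, we get $2\,\ex|\ln\tau|\le4.5s+3\sqrt s+2s\le4\sqrt s$.
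\end{proof}

\subsection{A Recursive Stream}

Fix positive integers $n,N,T_0$ and numbers $H,\epsilon>0$ and $\gamma\in(0,1)$, and put $\rho=\sqrt{1-\gamma^2}$. A \emph{stream of level $l$} has a parameter $\theta\in\reals^{(l+1)n}$ and consists of $N^lT_0$ examples $(\psi,y)$. Its own randomness is always fresh.

\emph{Level $0$.} In each of $T_0$ rounds, $\psi$ is a uniformly random standard basis vector. The label $y\in\{-1,1\}$ has mean $\epsilon\ip\psi\theta$, clipped to $[-\frac12,\frac12]$.

\emph{Level $l\ge1$.} Let $q=l\,n$. Draw independent standard Gaussian $q\times n$ matrices $C_0,E_1,\dots,E_N$, and set
\[
C_k=\rho\,C_{k-1}+\gamma E_k,\qquad
F_k=\frac1\gamma\Bigl[\,H I_q\quad \frac{C_k}{\sqrt n}\,\Bigr].
\]
For $k=1,\dots,N$, \emph{block} $k$ runs a stream of level $l-1$ with parameter $\theta_k=F_k\theta$, and outputs each of its examples $(\psi,y)$ as $(F_k^\top\psi,y)$.

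At every level the features are independent of $\theta$, and the label has the clipped mean $\epsilon\ip\psi\theta$. We say that a prediction $\hat y$ \emph{misses} if $|\hat y-\epsilon\ip\psi\theta|\ge\epsilon/8$.

To see the idea, write $\theta=(a,v)$ with $v\in\reals^n$. In block $k$ the learner may find out $\theta_k$, which is proportional to $Ha+C_kv/\sqrt n$. This says little about $v$, because $Ha$ masks it. The difference $\theta_k-\theta_{k-1}$ does determine $v$, but only for a learner that knows $C_k-C_{k-1}$, and so remembers the matrix $C_{k-1}$. To any other learner this difference looks like fresh Gaussian noise. Each block then poses a new problem of the level below.

The induction starts from the following lemma, which needs no limit on memory. It is proved in Appendix~\ref{app:base}.

\begin{lemma}\label{lem:base}
Let $T_0\epsilon^2\le n/1024$, and let $\theta\in\reals^n$ be $(\frac n{800},\frac1{10})$-hidden from $W$. In each round of the stream of level $0$, any prediction based on $W$, the past examples and the current feature misses with probability at least $\frac12$.
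\end{lemma}

\subsection{One Step Reveals Little}

The next lemma is the core of the proof. Think of $O$ as what the learner retains when the matrix moves from $C$ to $C'$. It matters that $J$ has coefficient exactly $1$ in the conclusion, because we will apply the lemma many times in a row.

\begin{lemma}\label{lem:step}
Let $q\ge n\ge1000$. Let $v\in\reals^n$, $O$ and $C\in\reals^{q\times n}$ be random, with $C$ square integrable, and let $E$ be a standard Gaussian matrix independent of them. Put
\[
C'=\rho C+\gamma E,\qquad Z=\rho E-\gamma C,\qquad z=\frac{(C'-C)v}{\gamma\sqrt n},\qquad S=(O,C').
\]
Suppose that $\D(v\mid O,C)\le J$, $\D(Z\mid S)\le M'$ and $\ex|z|^2\le4q$. Let $p\ge1$ be an integer with $J+p\le n/100$. Then:
\begin{enumerate}
\item[(i)] $z$ is $\bigl(J+M'/p,\ 2\sqrt{(J+p)/n}\bigr)$-hidden from a variable $W'$ that includes $S$ and is computed from $(v,O,C,E)$ and independent randomness.
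\item[(ii)] $\D(v\mid S,z)\le J+M'/p+2p\ln q+\gamma^2q/2$.
\end{enumerate}
\end{lemma}

The proof conditions on samples from the posterior of $v$, as in the pinning argument of Montanari \cite{montanari}. All samples share the same matrix $Z$, so the information $M'$ is divided among them.

\begin{proof}
Let $\beta=(1-\rho)/\gamma\le\gamma$ and $Y=(C'-C)/\gamma$. Then
\[
Y=Z+\beta C'=E-\beta C\qquad\text{and}\qquad z=Yv/\sqrt n .
\]

\emph{Posterior samples.} Given $(O,C)$, draw $v^1,\dots,v^p$ independently from the conditional law of $v$, using fresh randomness. Put $z^j=Yv^j/\sqrt n$. The variables $(S,Z)$ and $(O,C,E)$ determine each other, and $E$ is independent of $(O,C,v,v^1,\dots,v^p)$.

Consider the reference law under which $S$ has its true distribution, while $Z,v^1,\dots,v^p$ are standard Gaussian and independent of $S$ and of each other. The relative entropy of $(S,Z,v^1,\dots,v^p)$ from this reference is at most $M'+pJ$. By data processing the same holds for $(S,v^1,z^1,\dots,v^p,z^p)$. Expand the latter by the chain rule into one term for each pair $(v^j,z^j)$. Some term is at most $J+M'/p$. Let $j\le p$ be its index, and let $R=(v^i,z^i)_{i<j}$. Since $(S,R,v^j,z^j)$ and $(S,R,v,z)$ have the same law,
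\begin{equation}\label{eq:replica}
\ex\,\KL\bigl(\mathrm{law}(v,z\mid S,R)\,\|\,Q\bigr)\le J+M'/p,
\end{equation}
where $Q$ is the reference law of the $j$th pair given $(S,R)$.

To describe $Q$, let $\Pi$ project onto the span of $v^1,\dots,v^{j-1}$. Write $v-\Pi v=\sqrt n\,\tau e$ with $|e|=1$. The matrix $Y\Pi$ is determined by $R$. Under the reference law, the restriction of $Z$ to the orthogonal complement of this span is still standard Gaussian given $(S,R)$. So under $Q$ the vector $v$ is standard Gaussian, and given $v$ the vector $z$ has law $\normal(\zeta,\tau^2I)$, where
\[
\zeta=Y\Pi v/\sqrt n+\beta\tau\,C'e .
\]

\emph{Part (i).} By processing, $\D(v\mid S,R)\le J$. So Lemma~\ref{lem:D} gives $\ex|\ln\tau|\le2\sqrt{(J+p)/n}\le\frac15$. Take $W'=(S,R,v)$, which determines $\zeta$ and $\tau$. By \eqref{eq:replica} and the chain rule, $\D((z-\zeta)/\tau\mid W')\le J+M'/p$.

\emph{Part (ii).} Let $f$ be the density of $\normal(\zeta,\tau^2I)$, and let $\nu$ be any density on $\reals^q$ determined by $(S,R)$. By processing, the chain rule and \eqref{eq:replica},
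\begin{equation}\label{eq:nu}
\D(v\mid S,z)\le\ex\,\KL\bigl(\mathrm{law}(v,z\mid S,R)\,\|\,\normal(0,I)\otimes\nu\bigr)
\le J+\frac{M'}p+\ex\ln\frac{f(z)}{\nu(z)} .
\end{equation}
Let $V$ be the span of $z^1,\dots,z^{j-1}$, and let $k<p$ be its dimension. We choose $\nu$ to be a product. On $V$ it is $\normal(0,qI)$. On $V^\perp$ it is the mixture of the laws $\normal(0,\exp(2i/q)I)$, $i\in\mathbb Z$, with weights proportional to $\exp(-|i|/q)$. The normalizing constant of these weights is at most $3q$.

We have $z=Y\Pi v/\sqrt n+\tau Ye$, and the first term lies in $V$. So the component of $z$ in $V^\perp$ has norm at most $\tau|Ye|$. Keeping only the mixture component $i=\lceil q\ln\tau\rceil$ gives
\[
-\ln\nu(z)\le\frac q2\ln(2\pi)+\frac k2\ln q+\frac{|z|^2}{2q}+(q-k)\ln\tau+\frac{|Ye|^2}2+|\ln\tau|+2+\ln(3q).
\]
Also $z-\zeta=\tau Ze$, so $\ln f(z)=-\frac q2\ln(2\pi)-q\ln\tau-\frac12|Ze|^2$. Adding these and taking expectations,
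\[
\ex\ln\frac{f(z)}{\nu(z)}\le\frac{p-1}2\ln q+\frac p5+4+\ln(3q)+\frac{\ex|Ye|^2-\ex|Ze|^2}2 .
\]
The first four terms sum to at most $2p\ln q$, as $q\ge1000$. For the last term we use that $E$ is independent of $(C,e)$:
\[
\ex|Ye|^2=q+\beta^2\,\ex|Ce|^2,\qquad \ex|Ze|^2=\rho^2q+\gamma^2\,\ex|Ce|^2 .
\]
Since $\beta\le\gamma$, their difference is at most $\gamma^2q$. Substituting in \eqref{eq:nu} proves (ii).
\end{proof}

\subsection{From One Step to All Levels}

\begin{theorem}\label{thm:miss}
Suppose that $n\ge1000$, $(P+1)n\le d\le M$, $T_0\epsilon^2\le n/1024$, and
\begin{equation}\label{eq:params}
H^2=2400P^4,\qquad \gamma^2=\frac1{NH^2},\qquad N\sqrt{M\ln d}\le\frac n{9600P^3}.
\end{equation}
Then in each round of the stream of level $P$ with parameter $\theta\sim\normal(0,I)$, every $M$-bit learner misses with probability at least $\frac12$.
\end{theorem}

\begin{proof}
Let $K_1=n/(800P^3)$. We prove the following claim by induction on $l=0,\dots,P$.
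\begin{quote}
Let $\theta\in\reals^{(l+1)n}$ be $\bigl((P-l)K_1,\frac{P-l}{10P}\bigr)$-hidden from $W$. Consider an $M$-bit learner whose initial state, predictions and updates may all depend on $W$. Then it misses with probability at least $\frac12$ in each round of the stream of level $l$.
\end{quote}
The case $l=0$ is Lemma~\ref{lem:base}. The case $l=P$, with $W$ the learner's seed, is the theorem.

Let $l\ge1$, $q=l\,n$ and $K=(P-l)K_1$. With $\mu,\sigma$ from the definition of hidden, write $(\theta-\mu)/\sigma=(a,v)$, where $v\in\reals^n$. Put
\[
s_k=a+\frac{C_kv}{H\sqrt n},\qquad\text{so that}\qquad\theta_k=F_k\mu+\frac{\sigma H}\gamma\,s_k .
\]
Let $m_k$ be the learner's state after block $k$, and let $J_k=\D(v\mid W,m_k,s_k,C_k)$.

\emph{The mask.} Given the matrices, the map $(a,v)\mapsto(s_k,v)$ preserves volume. It therefore changes $\D$ by $\frac12\ex(|s_k|^2-|a|^2)$. The matrix $C_k$ is standard Gaussian and independent of $(W,\theta)$, and $\ex|v|^2\le2n$ by Lemma~\ref{lem:D}. Hence
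\begin{equation}\label{eq:mask}
\D(s_k,v\mid W,C_0,\dots,C_N)\le K+\frac{q\,\ex|v|^2}{2H^2n}\le K+\frac{K_1}3 .
\end{equation}
As $m_0$ is a function of $W$, this gives $J_0\le K+K_1/3$.

\emph{One block.} We apply Lemma~\ref{lem:step} with $O=(W,m_{k-1},s_{k-1})$, $C=C_{k-1}$, $E=E_k$ and $p=\lceil\sqrt{M/\ln d}\,\rceil$. Then $C'=C_k$ and $z=\frac H\gamma(s_k-s_{k-1})$. The pair $(C_k,Z)$ is a rotation of $(C_{k-1},E_k)$, so $Z$ is standard Gaussian and independent of $(W,C_k)$. By \eqref{eq:mask},
\begin{align*}
\D(Z\mid S)&=I(Z;s_{k-1},m_{k-1}\mid W,C_k)\\
&\le\D(s_{k-1}\mid W,C_k,Z)+M\ln2\le n+M\le2M .
\end{align*}
The matrix $(C_k-C_{k-1})/\gamma$ is independent of $v$ and has independent centered entries of variance at most $2$. So $\ex|z|^2\le4q$.

Put $\Delta=2M/p+2p\ln d+\gamma^2q/2$. The choice of $p$ and \eqref{eq:params} give
\[
N\Delta\le6N\sqrt{M\ln d}+\frac q{2H^2}\le\frac{K_1}2+\frac{K_1}6,
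\]
and in particular $p\le K_1$. Suppose that $J_{k-1}\le J_0+(k-1)\Delta$, which is true for $k=1$. Then
\begin{equation}\label{eq:budget}
J_{k-1}+\Delta\le K+K_1\qquad\text{and}\qquad J_{k-1}+p\le2PK_1=\frac n{400P^2},
\end{equation}
so Lemma~\ref{lem:step} applies with $J=J_{k-1}$. The pair $(S,z)$ determines $s_k$, $F_k$ and $\theta_k$. Thus $(W,m_k,s_k,C_k)$ is computed from $(S,z)$ and the fresh randomness of block $k$. Part (ii) and processing give $J_k\le J_{k-1}+\Delta$. Hence \eqref{eq:budget} holds for all $k\le N$.

\emph{The level below.} We have $\theta_k=F_k\mu+\frac{\sigma H}\gamma s_{k-1}+\sigma z$, where everything except $z$ is determined by $S$. By part (i) and \eqref{eq:budget}, $\theta_k$ is $\bigl(K+K_1,\frac{P-l+1}{10P}\bigr)$-hidden from $W'$. The variable $W'$ determines $W$, $F_k$ and $m_{k-1}$, and the randomness of block $k$ is independent of $(W',\theta_k)$. So within block $k$ our learner is an $M$-bit learner for a stream of level $l-1$, with side information $W'$. The induction hypothesis applies to each block.
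\end{proof}

The expected regret is thus of order $\epsilon^2$ per round, or $nN^P$ in total. Each level lengthens the features by a factor of about $1/\gamma$, which is of order $\sqrt N$ for fixed $P$. After rescaling, the stream therefore has length of order $d^2N^{2P}$, the square of the regret. Appendix~\ref{app:memory} carries out this calculation and completes the proof of Theorem~\ref{thm:memory}.

\section{Proof of the Time Bound}\label{sec:time}

We construct a \emph{fast learner} that rarely updates its matrix, and bound its regret on individual sequences. We then show that this bound is small under Condition~\ref{cond:bern}, and add a switch to OGD for the worst case.

\subsection{Newton Steps with Deletion}

The basic routine keeps a center $c\in\reals^d$, a list of pairs $(h_j,c_j)$, and the inverse of $A=I+\sum_{j\in\text{list}}h_jh_j^\top$. It starts with an empty list and with $c$ at a fixed point of $\U$. Write $\|h\|_{A^{-1}}^2=h^\top A^{-1}h$. An \emph{update} with a vector $h$ has three steps.
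\begin{enumerate}
\item Add $(h,c)$ to the list.
\item Replace $c$ by $c-A^{-1}h$, using the new $A$.
\item Delete every pair whose \emph{drift} $\ip{h_j}{c_j-c}$ exceeds $\frac13$ in absolute value.
\end{enumerate}
This is a variant of the revocable updates of \cite{gupta,quadratic}.

\begin{lemma}\label{lem:newton}
Make $N$ updates, each with $\|h\|_{A^{-1}}\le\frac16$ just before the update, and suppose that $N_{\rm del}$ pairs get deleted. For $u\in\U$ let $\xi_j=\ip{h_j}{c_j-u}$. Then
\[
\sum_{j=1}^N\xi_j^++\frac{N_{\rm del}}9\le3\sum_{j=1}^N\xi_j^-+1+\frac N{36}.
\]
\end{lemma}

\begin{proof}
For the analysis, remove the remaining pairs at the end. Let $\lambda_j$ be the drift of pair $j$ when it is removed. Every listed vector has $\|h_j\|_{A^{-1}}\le1$, so one step changes its drift by at most $\frac16$. Hence $|\lambda_j|\le\frac12$ for all $j$, and $|\lambda_j|>\frac13$ for the deleted pairs.

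We follow the quantity $\frac12(c-u)^\top A(c-u)$, which starts at most $\frac12$ and ends nonnegative. Adding pair $j$ raises it by $\frac12\xi_j^2$. The step changes it by $-\xi_j+\frac12\|h_j\|_{A^{-1}}^2\le-\xi_j+\frac1{72}$. Removing pair $j$ lowers it by $\frac12(\xi_j-\lambda_j)^2$. The terms $\xi_j^2$ cancel, which leaves
\[
\sum_j(1-\lambda_j)\xi_j+\frac12\sum_j\lambda_j^2\le\frac12+\frac N{72}.
\]
Finally, $(1-\lambda_j)\xi_j\ge\frac12\xi_j^+-\frac32\xi_j^-$.
\end{proof}

\subsection{The Fast Learner}

Let $b=\lceil16\ln T\rceil$ and $N_*=\lceil20000\,d\ln(1+T^2)\rceil$. The learner works in \emph{epochs} with scales $L=64b,128b,256b,\dots$. Each epoch restarts the routine above and consists of $N_*$ \emph{phases}, each followed by one update. Updating only after enough information has accumulated is familiar from linear bandits \cite{abbasi}.

\emph{Playing.} Throughout a phase the learner plays the projection $w$ of $c$ onto $\U$. It modifies each gradient $g_t=\nabla\ell_t(w)$ as in \cite{cutkosky}. With $e$ the unit vector along $c-w$ (or $e=0$ if $c=w$), it sets $\tilde g_t=g_t+\ip{g_t}e^-e$. Then
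\begin{equation}\label{eq:surrogate}
|\tilde g_t|\le1\qquad\text{and}\qquad\ip{g_t}{w-u}\le\ip{\tilde g_t}{c-u}\quad\text{for all }u\in\U,
\end{equation}
because $\ip e{w-u}\ge0$ and $\ip{\tilde g_t}{c-w}\ge0$. The learner accumulates $h=\frac1L\sum_t\tilde g_t$ over the phase, and uses this vector for the update.

\emph{Ending a phase.} Computing $\|h\|_{A^{-1}}$ is too slow, so we sketch it, as is done for leverage scores \cite{spielman}. Before each phase the learner draws a fresh $b\times d$ matrix $\Phi$ with independent $\normal(0,A^{-1}/b)$ rows. A row is obtained as $A^{-1}(\omega_0+\sum_{j\in\text{list}}\omega_jh_j)/\sqrt b$, with standard Gaussian $\omega_0\in\reals^d$ and $\omega_j\in\reals$. After every $b$ rounds of the phase the learner takes a snapshot $h'$ of $h$. During the next $b$ rounds it computes $\Phi h'$, one coordinate per round. If $|\Phi h'|\ge\frac1{16}$, the phase ends.

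\emph{Waiting.} The work between two phases consists of the update, a possible restart and the new sketch. It is done at a rate of $d$ operations per round, as is the initial setup. In these \emph{waiting rounds} the learner follows a separate copy of OGD with decreasing step sizes. This copy runs on waiting rounds only and is never restarted.

Every round thus takes $O(d)$ operations, and the learner stores $O(N_*d)$ numbers. Its regret is controlled by the total amount by which it gains on $u$ in individual phases:
\[
\Down^u=\sum_{\text{phases}}\Bigl(\sum_{t\in\text{phase}}\ip{g_t}{w_t-u}\Bigr)^- .
\]

\begin{theorem}\label{thm:down}
There are a number $N_{\max}=O(d\ln^2T)$ and, in any environment, an event of probability at least $1-1/T$ on which the following holds. Whenever the fast learner is stopped, it has started at most $N_{\max}$ phases, and its regret to every $u\in\U$ is at most $9\Down^u+O(d\ln^2T)$.
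\end{theorem}

\begin{proof}
\emph{The sketches.} The event is that every snapshot satisfies
\[
\tfrac12\|h'\|_{A^{-1}}\le|\Phi h'|\le2\|h'\|_{A^{-1}} .
\]
For a fixed vector this fails with probability at most $2e^{-b/4}\le2T^{-4}$, by the $\chi^2$ Chernoff bounds. Fix a phase and imagine the run in which its test is ignored. In that run nothing the environment sees depends on $\Phi$, so the snapshots are independent of the Gaussians in $\Phi$. The real run agrees with it until the phase ends. A union bound over at most $T$ phases and $T$ snapshots gives failure probability at most $2T^{-2}\le1/T$.

Assume the event from now on. Since $A\succeq I$ and $L\ge64b$, any $b$ rounds change $\|h\|_{A^{-1}}$ by at most $\frac1{64}$. Therefore $\|h\|_{A^{-1}}\le\frac18+\frac2{64}\le\frac16$ at all times, and $\|h\|_{A^{-1}}\ge\frac1{32}-\frac1{64}=\frac1{64}$ at the end of a phase. As $|h|\le T/L$, no phase ends once $L>64T$. So there are $O(\ln T)$ epochs and $O(d\ln^2T)$ phases.

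\emph{Waiting rounds.} Inserting or deleting a pair costs $O(d^2)$ by the Sherman--Morrison formula, and each pair is deleted at most once. Checking the drifts costs $O(N_*d)$ per phase, and drawing the sketch costs $O(bN_*d)$. The total work is $O(d^3\ln^4T)$. So there are $O(d^2\ln^4T)$ waiting rounds, and OGD has regret $O(d\ln^2T)$ on them.

\emph{Playing rounds.} Consider an epoch with scale $L$, and let $D$ be its contribution to $\Down^u$. If its last phase is unfinished, add an imaginary update for it. By \eqref{eq:surrogate}, the regret in phase $j$ is at most $L\xi_j$, and $L\sum_j\xi_j^-\le D$. So by Lemma~\ref{lem:newton} the regret in the phases of this epoch is at most
\begin{equation}\label{eq:epoch}
3D+L(1+N_*/36)\le3D+LN_*/30 .
\end{equation}

Suppose that the epoch is completed, and that $N_s$ pairs survive to its end. Add their matrices $h_jh_j^\top$ to $I$ in the order of insertion. The partial sum before $h_j$ is dominated by the matrix $A$ just before $h_j$ was inserted. So each survivor multiplies the determinant by at least $1+64^{-2}$. The final determinant is at most $(1+T^2)^d$, since $\sum_j|h_j|\le T$. Hence $N_s\le4097\,d\ln(1+T^2)\le N_*/4$, and $N_{\rm del}\ge\frac34N_*$. Lemma~\ref{lem:newton} now gives $3\sum_j\xi_j^-\ge N_*/18-1\ge N_*/20$, and so
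\[
LN_*\le60D .
\]
Thus \eqref{eq:epoch} is at most $5D$ for each completed epoch. In the final epoch, the term $LN_*/30$ is $O(d\ln^2T)$ if that epoch is the first. Otherwise it is at most $4\Down^u$, because the previous epoch was completed with scale $L/2$. Summing over the epochs proves the theorem.
\end{proof}

\subsection{From the Individual-Sequence Bound to Fast Rates}

The quantity $\Down^{u^*}$ involves only the lower tails of the excess losses. These are controlled by the central condition, which follows from Condition~\ref{cond:bern} as in \cite{kge}.

\begin{lemma}\label{lem:central}
Assume Condition~\ref{cond:bern}. For $K>0$ and $\eta=K/r(K)$, we have $\ex[\exp(-\eta x_t^w)\mid\G_{t-1}]\le\exp(K/T)$ for all $w\in\U$ and all $t$.
\end{lemma}

\begin{proof}
Let $\mu\ge0$ be the conditional mean of $x_t^w$, and let $\mu_0=r(K)/T\ge(BK/T)^{1/(2-\kappa)}$. Then $\eta B=BK/(T\mu_0)\le\mu_0^{1-\kappa}$, so $\eta B\mu^\kappa\le\mu+\mu_0$. We have $\eta\le1$, and $e^{-s}\le1-s+s^2$ for $|s|\le1$. So the expectation is at most $1-\eta\mu+\eta^2B\mu^\kappa\le1+\eta\mu_0=1+K/T$.
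\end{proof}

The learner of Theorem~\ref{thm:time} runs OGD with step size $1/\sqrt T$ in the background. It follows the fast learner until the fast learner's cumulative loss exceeds that of this OGD by more than $\sqrt T$, and follows OGD from then on. A single switch of this kind is used in \cite{smart}. Appendix~\ref{app:time} combines Theorem~\ref{thm:down} with Lemma~\ref{lem:central}, and shows that the switch does not spoil the fast rates.

\section{Conclusion}

To adapt to Bernstein environments in the generality of \cite{kge}, a learner must be able to store about $d^2$ bits, but it needs only $O(d)$ operations per round. With less memory the worst-case rate $\sqrt T$ cannot be improved, even for least squares. We leave open the exact logarithmic factors in the memory threshold, and whether the extra $\ln T$ in Theorem~\ref{thm:time} can be removed. That theorem also does not give logarithmic regret for adversarial exp-concave losses.

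\begin{thebibliography}{99}
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NIPS, 2011.
\bibitem{atkinson} D.~Atkinson and P.~Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. \emph{Mathematical Programming}, 1995.
\bibitem{azoury} K.~Azoury and M.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 2001.
\bibitem{bach} F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NIPS, 2013.
\bibitem{smart} S.~Banerjee, A.~Bhatt and C.~L.~Yu. The SMART approach to instance-optimal online learning. COLT, 2024.
\bibitem{blanchard} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. FOCS, 2024.
\bibitem{cai} Y.~Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
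\bibitem{chenpeng} X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. FOCS, 2023.
\bibitem{cutkosky} A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
\bibitem{dks} Y.~Dagan, G.~Kur and O.~Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
\bibitem{metagrad} T.~van Erven and W.~M.~Koolen. MetaGrad: Multiple learning rates in online learning. NIPS, 2016.
\bibitem{metagradj} T.~van Erven, W.~M.~Koolen and D.~van der Hoeven. MetaGrad: Adaptation using multiple learning rates in online learning. \emph{JMLR}, 2021.
\bibitem{gupta} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme and D.~P.~Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
\bibitem{ons} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
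\bibitem{kge} W.~M.~Koolen, P.~Gr\"unwald and T.~van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. NIPS, 2016. arXiv:1605.06439.
\bibitem{luo} H.~Luo, A.~Agarwal, N.~Cesa-Bianchi and J.~Langford. Efficient second order online learning by sketching. NIPS, 2016.
\bibitem{marsden} A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
\bibitem{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 2008.
\bibitem{ssv} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
\bibitem{spielman} D.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM Journal on Computing}, 2011.
\bibitem{vovk} V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 2001.
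\bibitem{lightons} Y.-H.~Wang, P.~Zhao and Z.-H.~Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. arXiv:2512.23190, 2025.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\bibitem{quadratic} Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967, 2026.
\bibitem{normons} Online Newton Step without Mahalanobis projections. arXiv:2612.36679, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}

\begin{proof}
Let $v=(\theta-\mu)/\sigma$, so that $\ex|v|^2\le2n$ by Lemma~\ref{lem:D}. The event $G=\{\frac12\le\sigma\le2\}$ is determined by $W$. By Markov's inequality it fails with probability at most $1/(10\ln2)\le0.15$.

For two laws on $\{-1,1\}$ with means $s,s'\in[-\frac12,\frac12]$, the relative entropy is at most $(s-s')^2/(1-s'^2)\le\frac43(s-s')^2$. Compare each label with a label generated from $\mu$ in place of $\theta$. Clipping is $1$-Lipschitz. So, given a value of $W$ in $G$, the examples $X$ before the current round carry at most $\frac{16}3T_0\epsilon^2\,\ex[\,|v|^2/n\mid W]$ nats of information about $v$. Hence
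\[
\ex\Bigl[\mathbf 1_G\,\KL\bigl(\mathrm{law}(v\mid W,X)\,\|\,\normal(0,I)\bigr)\Bigr]\le\frac n{800}+\frac n{96}\le\frac n{80}.
\]
Relative entropy from a product measure is at least the sum of its values on the coordinates. The current coordinate $j$ is uniform and independent. So for $v_j$ given $(W,X,j)$ the corresponding quantity is at most $\frac1{80}$.

On $G$, a prediction that does not miss places $v_j$ in an interval of length at most $\frac12$ determined by $(W,X,j)$. Such an interval has standard Gaussian measure at most $0.2$. By the inequalities of Pinsker and Jensen, the probability of not missing is at most $0.15+0.2+\sqrt{1/160}<\frac12$.
\end{proof}

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

\begin{proof}
Put
\[
H^2=2400P^4,\qquad N=\Bigl\lfloor\frac{(\sqrt T/d)^{1/P}}{2H^2}\Bigr\rfloor,\qquad n=\Bigl\lfloor\frac d{P+1}\Bigr\rfloor ,
\]
and suppose first that $N\ge1$. The assumption on $M$ gives $NH^2\sqrt{M\ln d}\le d/16$. In particular $d\ge38400P^4$, so $n\ge d/(4P)\ge1000$. The inequality in \eqref{eq:params} follows. Define $\gamma$ by \eqref{eq:params}, and set
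\[
\Gamma^2=\Bigl(\frac{H^2+1}{\gamma^2}\Bigr)^P\le(4H^4N)^P,\qquad\epsilon=\frac1{32\,\Gamma\sqrt d},\qquad T_0=nd\,\Gamma^2 .
\]
Then $T_0$ is an integer with $T_0\epsilon^2=n/1024$, so Theorem~\ref{thm:miss} applies. The stream of level $P$ has length $N^PT_0\le d^2(2H^2N)^{2P}\le T$.

We now turn the stream into a least squares instance. For a fixed vector $\psi$ we have $\ex|F_k^\top\psi|^2=\gamma^{-2}(H^2+1)|\psi|^2$. The levels are independent, so every feature $\psi_t$ of the stream has $\ex|\psi_t|^2=\Gamma^2$. Put $u^*=\theta/(8\sqrt d)$ and $\phi_t=\psi_t/(4\Gamma)$, padded with zeros to dimension $d$. Then $\ip{u^*}{\phi_t}=\epsilon\ip{\psi_t}\theta$. By Markov's inequality, each of the events $|u^*|>\frac12$ and $|\phi_t|>1$ has probability at most $\frac1{16}$.

Replace each example with $|\phi_t|>1$ by the zero feature with a fair random label, and fill any remaining rounds in the same way. The given learner, preceded by this filter, is an $M$-bit learner for the original stream. Whenever $|u^*|\le\frac12$, no retained label is clipped. Conditionally on such a $\theta$ and on all features, the filtered stream is then a least squares instance.

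In each of the $N^PT_0$ rounds, with probability at least $\frac12-\frac18$, the learner misses, the example is retained and $|u^*|\le\frac12$. By \eqref{eq:lsregret} and averaging over $\theta$ and the features, some least squares instance has
\[
\ex[R_T^{u^*}]\ge\frac13\cdot\frac{\epsilon^2}{64}\cdot\frac38\,N^PT_0=\frac{nN^P}{2^{19}}\ge\frac{\sqrt T}{2^{21}P\,(9600P^4)^P}.
\]
The last step uses $n\ge d/(4P)$ and $N\ge(\sqrt T/d)^{1/P}/(4H^2)$.

If $N=0$, then $d>\sqrt T/(2H^2)^P$. In this case use the stream of level $0$ with $n=d$, $\Gamma=1$ and $T_0=d^2\le T$. The same argument, with Lemma~\ref{lem:base} in place of Theorem~\ref{thm:miss}, gives expected regret at least $d/2^{19}$. In both cases the bound is at least $(c_0P)^{-4P}\sqrt T$ for an absolute constant $c_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

\begin{proof}
The resource bounds hold by construction. Let $\tau$ be the round after which the learner switches, with $\tau=T$ if it never does. Up to round $\tau$ its loss exceeds that of the background OGD by at most $\sqrt T+1$, and afterwards the two agree. So $R_T^u\le2\sqrt T+1\le3\sqrt T$ for all $u\in\U$.

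Now assume Condition~\ref{cond:bern}. Let $R^{\rm fast}$ and $R^{\rm ogd}$ be the regrets to $u^*$ of the fast learner and the background OGD up to round $\tau$. If a switch occurs, the remaining rounds add at most $\sqrt T<R^{\rm fast}-R^{\rm ogd}$. So in either case
\begin{equation}\label{eq:switch}
R_T^{u^*}\le2\,(R^{\rm fast})^++(R^{\rm ogd})^- .
\end{equation}

\emph{The fast learner.} Apply Lemma~\ref{lem:central} with $K=N_{\max}+\ln(2/\delta)$. For $j\le N_{\max}$ let $U_j$ be the sum of $-\eta x_t^{w_t}-K/T$ over the rounds $t\le\tau$ of the $j$th phase. Set $U_j=0$ if there is no such phase. Phases begin and end at stopping times. By optional stopping, $\exp(U_j)$ has conditional expectation at most $1$ given the history at the start of the phase. So $\exp(U_j^+)\le1+\exp(U_j)$ has conditional expectation at most $2$, and $\ex\exp(\sum_jU_j^+)\le2^{N_{\max}}$. By Markov's inequality, $\sum_jU_j^+\le K$ except with probability $\delta/2$. On the event of Theorem~\ref{thm:down} this gives $\eta\Down^{u^*}\le2K$, and therefore
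\[
R^{\rm fast}\le18\,r(K)+O(d\ln^2T)=O(r(K)).
\]

\emph{The background OGD.} Let $w'_t$ be its iterates, let $k=\lceil\log_2T\rceil$, and put $w_{t,i}=u^*+2^{-i}(w'_t-u^*)$. Since $w_{t,i-1}-w_{t,i}=w_{t,i}-u^*$, convexity gives $\ell_t(w_{t,i-1})-\ell_t(w_{t,i})\ge x_t^{w_{t,i}}$. Summing over $i$ and using the Lipschitz bound between $w_{t,k}$ and $u^*$,
\[
\ell_t(w'_t)-\ell_t(u^*)\ge k\bar x_t-\frac1T,\qquad\text{where}\quad\bar x_t=\frac1k\sum_{i=1}^kx_t^{w_{t,i}} .
\]
By Jensen's inequality, Lemma~\ref{lem:central} also holds for $\bar x_t$. Apply it with $K'=\ln(2/\delta)$. Optional stopping and Markov's inequality give $-\sum_{t\le\tau}\bar x_t\le2r(K')$, except with probability $\delta/2$. Since $\frac1{2-\kappa}\ge\frac12$, it follows that
\[
(R^{\rm ogd})^-\le1+2k\,r(K')\le1+2\,r(k^2K').
\]

Both $K$ and $k^2K'$ are $O((d+\ln\frac1\delta)\ln^2T)$, and $r(sK)\le s\,r(K)$ for $s\ge1$. So \eqref{eq:switch} gives the bound in probability. It also shows that, for every $s\ge0$, the event of Theorem~\ref{thm:down} and $R_T^{u^*}>c_1(1+s)\,r(d\ln^2T)$ hold together with probability at most $e^{-s}$, where $c_1$ is an absolute constant. We integrate over $s$, and note that the complement of that event contributes at most $3\sqrt T/T$. This gives the bound in expectation.
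\end{proof}

\end{document}
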